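# The Sharp Recovery Threshold for Preference Poisoning Attacks on Offline RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) learns from stored comparisons, so an adversary who flips their labels can steer the learned policy. For log-linear DPO, Yang, Xu and Lai reduced the choice of $K$ flips to binary sparse approximation. They proved that a greedy attack recovers the flips when $2\varepsilon<b-(2K-1)\mu B$. Here $\varepsilon$ is the residual tolerance, $\mu$ is the coherence of the gradient dictionary, and $b,B$ are its smallest and largest column norms. We replace this with the exact condition
$$\Delta:=1-(2K-1)\mu>0,\qquad 2\varepsilon<b\min\{1,\sqrt{2K\Delta}\}.$$
When it holds, a deterministic polynomial-time algorithm recovers the flips. When it fails, no algorithm can guarantee recovery. At $\mu=1/(2K)$, the tolerance rises from $b/(4K)$ to $b/2$. For arbitrary dictionaries and tolerances, we list all successful attacks by testing $n^{O(\mu^2K^2\log(1+n/K)+\varepsilon^2/b^2)}$ candidates, where $n$ is the dataset size. Under the Exponential Time Hypothesis, for polynomially related parameters below the exhaustive-search limit, the second term of this exponent is optimal and the first is optimal up to its logarithm.

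## 1 Introduction

Offline reinforcement learning from human feedback (RLHF) fits a policy to pairwise comparisons that were collected before training. DPO (Rafailov et al., 2023) does so without a separate reward model. The stored labels are its only source of feedback, so their integrity determines what it learns.

An adversary may add comparisons (Nika et al., 2025) or reverse existing ones (Kusaka et al., 2025; Yang et al., 2026a). For the second model, Yang et al. (2026a) showed that each flip adds a fixed vector to the gradient of the log-linear DPO loss. A targeted attack is therefore a small set of these vectors whose sum is close to a prescribed vector. They proposed a lattice attack, BAL-A, and a matching pursuit attack, BMP-A. Their analysis of BAL-A concerns the minimizer of a surrogate objective, which the algorithm need not find. Their algorithmic guarantee, Theorem 5.3, states that BMP-A recovers a $K$-flip attack if
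$$2\varepsilon<b-(2K-1)\mu B. \tag{1}$$

Write $\Delta=1-(2K-1)\mu$. The strongest earlier guarantee of this type that we know comes from orthogonal matching pursuit (OMP). Applied to the normalized dictionary, the analysis of Donoho et al. (2006) gives recovery when
$$2\varepsilon<\Delta b. \tag{2}$$
However, (2) makes no use of the binary coefficients. Neither condition identifies the true limit of recovery, and neither addresses the cost of finding an attack past that limit.

Our main result, Theorem 5.3, is that polynomial-time recovery can be guaranteed exactly when
$$\Delta>0\quad\text{and}\quad 2\varepsilon<b\min\{1,\sqrt{2K\Delta}\}. \tag{3}$$
There is no restriction on the dataset size, the dimension or the ratio $B/b$. The tolerance in (3) exceeds that in (2) whenever $0<\mu<1/(2K-1)$, by a factor as large as $2K$. A new algorithm is needed, because both greedy methods can select a wrong flip at tolerance $3\Delta b/2$.

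We obtain this result from two algorithms. First, the *Mistake-Bounded Search Attack* (MBS-A) predicts the flips one at a time and branches on the positions of its mistakes. It solves the minimum-flip problem on every instance, and we prove a nearly matching conditional lower bound on the time required. Second, the *Seeded Peeling Attack* (SP-A) handles small $\Delta$. It uses the fact that a nearly ambiguous attack forms an almost complete subgraph of a sparse graph, and it reduces the problem to polynomially many easy calls of MBS-A.

**Additional Related Work:** Our proofs use ideas from online learning, spherical codes and fine-grained complexity. Appendix A credits them and discusses neighboring results on sparse approximation.

## 2 Problem Formulation

### 2.1 Offline RLHF and DPO

The dataset $\mathcal D$ contains $n$ comparisons $(s_i,a_i,a_i',o_i)$ with labels $o_i\in\{\pm1\}$. A log-linear policy has the form $\pi_\theta(a\mid s)\propto\exp(\psi(s,a)^\top\theta)$, where $\psi(s,a)\in\mathbb R^d$ has norm at most one. For a temperature $\beta>0$, put $v_i=o_i\beta(\psi(s_i,a_i)-\psi(s_i,a_i'))$. With regularization $\lambda>0$, the DPO loss is
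$$L(\theta;\mathcal D)=\sum_{i=1}^n\log\bigl(1+e^{-v_i^\top(\theta-\theta_{\rm ref})}\bigr)+\frac\lambda2\|\theta-\theta_{\rm ref}\|^2 .$$
Norms without a subscript are Euclidean.

### 2.2 Preference Attack

Flipping $o_i$ adds $v_i$ to $\nabla L$ at every $\theta$ (Yang et al., 2026a, Theorem 3.1). Given a target $\theta^\dagger$, let $y=-\nabla L(\theta^\dagger;\mathcal D)$ and $V=[v_1,\dots,v_n]$. For a budget $1\le K\le n$, the successful attacks are
$$\mathcal S=\{x\in\{0,1\}^n:\ \|x\|_0\le K,\ \|y-Vx\|\le\varepsilon\}.$$
By strong convexity, training after any such attack gives a parameter within $\varepsilon/\lambda$ of $\theta^\dagger$ (Yang et al., 2026a, Lemma 3.2). We identify a binary vector with its support.

We assume the columns are nonzero and sort them so that $b_i=\|v_i\|$ satisfies $B=b_1\ge\dots\ge b_n=b$. Let $u_i=v_i/b_i$. The coherence is $\mu(V)=\max_{i\ne j}|\langle u_i,u_j\rangle|$, and $\mu$ denotes a given upper bound on it. In statements about running time, $V,y,\varepsilon^2,\mu$ are rational, and $\mathrm{poly}$ denotes a polynomial in the input length.

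## 3 Limits of Recovering a Label Flip Attack

### 3.1 Identifiability of the Flips

Recovery can be guaranteed only if $\mathcal S$ has at most one element.

**Proposition 3.1 (Exact identifiability region).** Fix $K\ge1$, $\mu\ge0$, $b>0$ and $\varepsilon\ge0$. Condition (3) holds if and only if $|\mathcal S|\le1$ for every target $y$ and every dictionary with coherence at most $\mu$ and smallest column norm $b$.

The two terms in (3) correspond to attacks that differ in one position and in $2K$ positions. This proposition is a minimum-distance calculation. The difficulty lies in reaching its boundary efficiently.

### 3.2 Failure of Greedy Selection

Both BMP-A and OMP begin by selecting an index that maximizes $|\langle u_i,y\rangle|$.

**Proposition 3.2 (Greedy selection fails at tolerance of order $\Delta b$).** Let $K\ge2$, $\Delta>0$ and $\varepsilon\ge3\Delta b/2$. There is an instance with coherence $\mu$, all column norms equal to $b$, and a $K$-flip attack $x^\star\in\mathcal S$, for which the first selected index lies outside $x^\star$.

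BMP-A never removes an index. A better analysis could therefore improve its tolerance over (2) by at most a factor of three.

## 4 Mistake-Bounded Search Attack (MBS-A)

This section treats flip selection as an online prediction problem.

### 4.1 Sequential Prediction of the Flips

Put $f_i=v_i/b_i^2$, so that $\|f_i\|\le1/b$. Define $W_{ij}=\langle f_i,v_j\rangle$ for $i<j\le n$, and $W_{ij}=0$ for all other $j\in[n+K]$. The ordering of the columns gives
$$|W_{ij}|\le\mu b_j/b_i\le\mu\qquad(i<j\le n). \tag{4}$$
For binary $x$ with residual $e=y-Vx$, substitution gives
$$z_i(x):=\Big\langle f_i,\ y-\sum_{j<i}x_jv_j\Big\rangle=x_i+I_i(x)+\langle f_i,e\rangle,\qquad I_i(x):=\sum_{j=i+1}^nW_{ij}x_j. \tag{5}$$

The left side depends only on earlier decisions. To predict $x_i$, we subtract estimates of the last two terms. A vector $w$ estimates $e$, and a probability vector $p$ on $[n+K]$ estimates the support. The predictor has two modes.

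| Mode | Requires | Predict $x_i=1$ exactly when | Step $\eta$ |
|---|---|---|---|
| Plain | $\Delta>0$ | $z_i(x)-\langle f_i,w\rangle\ge(1+\mu)/2$ | $\Delta b^2/2$ |
| Weighted | $\mu K>1/4$ | $z_i(x)-K\sum_jW_{ij}p_j-\langle f_i,w\rangle\ge1/2$ | $b^2/4$ |

**Algorithm 1: MBS-A**

*Input:* $V,y,K,\varepsilon,\mu$, a mode, and an integer $M$.

For every $J\subseteq[n]$ with $|J|\le M$, perform the following pass.

1. Set $w=0$ and let $p$ be uniform.
2. For $i=1,\dots,n$, compute the prediction.
   - If $i\notin J$, set $x_i$ to the prediction.
   - If $i\in J$, set $x_i$ to the opposite value. Put $s=1-2x_i$ and replace $w$ by $w+\eta sf_i$. In weighted mode, also multiply each $p_j$ by $1+sW_{ij}/(8\mu^2K)$ and normalize.
3. Output $x$ if $x\in\mathcal S$.

### 4.2 Theoretical Guarantees for MBS-A

#### 4.2.1 Few mistakes suffice on every dictionary

**Theorem 4.1 (Listing all successful attacks).** Define
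$$M_0=\begin{cases}4\varepsilon^2/(\Delta^2b^2)&\text{in plain mode},\\ 32\mu^2K^2\ln(1+n/K)+8\varepsilon^2/b^2&\text{in weighted mode}.\end{cases}$$
If $M\ge\lfloor M_0\rfloor$, then MBS-A outputs exactly $\mathcal S$, in time $\sum_{j\le M}\binom nj\cdot\mathrm{poly}$. Consequently, on every instance, $\mathcal S$ can be listed in time
$$n^{O(\mu^2K^2\log(1+n/K)+\varepsilon^2/b^2)}\cdot\mathrm{poly}. \tag{6}$$

Condition (1) implies (2), and (2) gives $M_0<1$ in plain mode. Thus the entire region covered by Yang et al. (2026a) needs just one pass, with $O(nd)$ arithmetic operations after sorting.

On a general instance, increasing $K$ until the output is nonempty finds a minimum-flip attack whenever one exists. No separation condition is required. An empty output certifies that no attack within the budget meets the residual tolerance, and this test is necessary as well as sufficient.

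#### 4.2.2 Impossibility of substantially faster attacks

The Exponential Time Hypothesis (ETH) asserts that 3-SAT has no deterministic subexponential-time algorithm.

**Theorem 4.2 (Both terms in the exponent are necessary).** Assume ETH. Fix rational numbers $0<\kappa<1$, $\omega\ge\kappa/2$ and $\xi<\kappa$ such that
$$\varrho:=\max\{2(\kappa-\omega),\ \xi\}>0.$$
Consider instances with $n$ columns of equal norm $b$ and
$$K\le n^\kappa,\qquad\mu(V)\le n^{-\omega},\qquad\varepsilon^2/b^2\le n^\xi .$$
There is $\delta>0$ such that no deterministic algorithm decides whether $\mathcal S\ne\emptyset$ on all these instances in time $n^{\delta n^\varrho}\cdot\mathrm{poly}$.

On this class, (6) is $n^{O(n^\varrho)}\cdot\mathrm{poly}$ when $\xi>2(\kappa-\omega)$, which matches the lower bound up to a constant in the exponent. Otherwise it is $n^{O(n^\varrho\log n)}\cdot\mathrm{poly}$. The restrictions on $\omega$ and $\xi$ keep $n^\varrho$ at most $n^\kappa$, the exponent of exhaustive search.

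## 5 Seeded Peeling Attack (SP-A)

Theorem 4.1 does not give polynomial time throughout (3). The plain mode loses a factor $\Delta^{-2}$ in the exponent, and the weighted mode loses a logarithm. SP-A avoids both losses.

### 5.1 Seeds and the Peeling Tree

Fix a rational $\alpha\in(0,1/10]$ and an integer $C\ge1$. We consider instances satisfying
$$2K\mu(V)\le1+K^{-\alpha},\qquad\varepsilon\le Cb. \tag{7}$$
Within SP-A, set
$$\sigma=1/\lfloor K^{\alpha/2}\rfloor,\qquad\tau=\sigma^2,\qquad\mu=(1+\tau)/(2K).$$
By (7), this value of $\mu$ bounds the coherence. The algorithm uses three operations.

*Rounding pass.* For $i=1,\dots,n$, set $\tilde x_i=1$ if $z_i(\tilde x)\ge1/2$, and set $\tilde x_i=0$ otherwise.

*Recentering at $Q\subseteq[n]$.* Replace $y$ by $y-\sum_{i\in Q}v_i$, and then negate the columns indexed by $Q$. A set $S$ in the original instance has the same residual as the symmetric difference $S\triangle Q$ in the new one. Column norms and coherence are unchanged. The sets $Q$ that the algorithm tries are called *seeds*.

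*Peeling.* Join distinct indices $i,j$ by an edge when $\langle u_i,u_j\rangle\le-1/(4K)$. The peeling tree has sets of indices as nodes. A node $P$ is a leaf if $|P|\le\max\{3K/2,n^{1/K}\}$. Otherwise, repeatedly delete a vertex of minimum degree from the graph induced on $P$ until no vertex remains. Each vertex creates one child of $P$, consisting of its neighbors that remain when it is deleted.

**Algorithm 2: SP-A**

*Input:* $V,y,K,\varepsilon$ satisfying (7).

1. If $K$ is below a sufficiently large constant $K_0(\alpha,C)$, use exhaustive search and stop.
2. Compute $\tilde x$ by a rounding pass. Begin with the single seed $\emptyset$.
3. For every $i_0\in[n]$, work in units in which $b_{i_0}=1$ and do the following.
   - Put $y'=y-\sum_{j<i_0}\tilde x_jv_j$ and $\rho_i=\langle u_i,y'\rangle$.
   - Add the seed $Q_+=\{i\ge i_0:\rho_i>1/2+3\tau\}$.
   - If $\|y'\|^2\le(1/2+30\tau)K$, build the peeling tree rooted at $P_0=\{i\ge i_0:\rho_i\ge1/2-2\sigma\}$. Add each leaf of size at most $3K/2$ as a seed. For each larger leaf, add all its subsets of size at most $K$.
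4. For every seed $Q$, do the following.
   - Run a rounding pass on the instance recentered at $Q$, obtaining $Q'$.
   - Run plain MBS-A on the original instance recentered at $Q\triangle Q'$, with budget $\tau^{-3}$ and $M=16C^2$.
   - For each returned set $Z$, output $Q\triangle Q'\triangle Z$ if it belongs to $\mathcal S$.

### 5.2 Theoretical Guarantees for SP-A

#### 5.2.1 Peeling gives polynomial time

**Lemma 5.1 (Size of the peeling tree).** Every tree built by SP-A has depth $O(\alpha^{-1}\log K)$ and at most $n^{O(1/\alpha)}$ leaves.

The reason is that a large node of size $m$ has children of size $m^{1-\Omega(\alpha)}$. The exponents of the successive branching factors therefore form a convergent geometric series.

**Theorem 5.2 (Polynomial-time listing).** For fixed $\alpha$ and $C$, SP-A outputs exactly $\mathcal S$ in deterministic polynomial time on every instance satisfying (7).

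The degree of the polynomial does not depend on $K$, $\Delta$ or $B/b$. Condition (7) extends past the identifiability region in both coherence and tolerance, so SP-A also finds a minimum-flip attack when several attacks succeed.

#### 5.2.2 Recovery of $x^\star$ up to the exact threshold

**Theorem 5.3 (Sharp recovery under coherence).** Suppose $\mu(V)\le\mu$, and suppose a binary $x^\star$ satisfies $\|x^\star\|_0\le K$ and $\|y-Vx^\star\|\le\varepsilon$. If
$$\mu<\frac1{2K-1}\qquad\text{and}\qquad\varepsilon<\frac b2\min\Bigl\{1,\sqrt{2K\bigl(1-(2K-1)\mu\bigr)}\Bigr\},$$
then SP-A, with $\alpha=1/10$ and $C=1$, returns $x^\star$ and no other vector in polynomial time. For every choice of $(K,\mu,b,\varepsilon)$ outside this region, no algorithm recovers $x^\star$ on all such instances, whatever its running time.

In particular, every dictionary with coherence at most $1/(2K)$ permits efficient recovery for all $\varepsilon<b/2$. This is also the limit for an orthogonal dictionary.

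## 6 Conclusion

We have determined the exact range of coherence and tolerance in which an attack of at most $K$ flips on log-linear DPO can always be recovered, and have shown that polynomial time suffices throughout it. Beyond that range, we have given upper and conditional lower bounds whose exponents differ by at most one logarithmic factor for the parameters of Theorem 4.2.

Closing that factor remains open. The polynomial for SP-A has large degree, and we make no claim about its practical speed and report no experiments. Our results concern the gradient-residual formulation with known features.

## Impact Statement

These algorithms could inform poisoning attacks. They also let a dataset owner decide exactly whether a given flip budget can make a given target approximately stationary.

## A Introduction: Additional Related Work

### A.1 Preference Poisoning

Kusaka et al. (2025) bound the cost of label flipping through a convex program. Yang et al. (2026b) develop trimming defenses and test them against BMP-A. That attack and its analysis adapt the binary matching pursuit of Wen and Li (2021).

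### A.2 Sparse Approximation

Cai et al. (2010) show that $\mu<1/(2K-1)$ is sharp for real coefficients, and the simplex in Proposition 3.1 is the standard obstruction at that threshold. Their error bound has order $\varepsilon/\Delta$, so using it to justify rounding again requires $\varepsilon=O(\Delta b)$.

Abo Khamis et al. (2014) bound lists of sparse approximations and ask for listing algorithms. We provide such algorithms for binary coefficients. Çivril (2017) proves hardness results under coherence restrictions. Ding et al. (2020) obtain an exponent of order $K^2/d$, up to logarithms, for a different problem: certifying restricted isometry of random matrices. Their lower bound rests on the low-degree conjecture.

### A.3 Sources of the Proof Techniques

Processing columns in decreasing norm is successive interference cancellation. The updates in MBS-A are versions of the perceptron (Novikoff, 1962) and Winnow (Littlestone, 1988). Enumerating the positions of a learner's mistakes follows Ben-David et al. (2009).

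Bounding negatively correlated pairs by positive semidefiniteness, after projecting out a common direction, comes from work on equiangular lines (Bukh, 2016; Balla et al., 2018). Powers of inner products go back to Welch (1974). Minimum-degree orderings are a standard tool in clique search (Eppstein et al., 2010).

The hardness proof groups a formula into blocks in the manner of Pătraşcu and Williams (2010), and uses the incoherent vectors of DeVore (2007).

## B Proofs of Theorems

The examples below are specified by $(V,y)$. After a common rescaling of $V,y,\varepsilon$, every such pair comes from log-linear DPO. Use a separate prompt for each column, with $o_i=1$ and $\psi(s_i,a_i)=-\psi(s_i,a_i')=v_i/(2\beta)$. Then take $\theta^\dagger$ to minimize the strongly convex function $L(\theta;\mathcal D)+y^\top\theta$.

### B.1 Proof of Proposition 3.1

Assume (3), and let $x,x'\in\mathcal S$ differ in $m\in[1,2K]$ positions. By Gershgorin's theorem, the Gram matrix of the corresponding $u_i$ has least eigenvalue at least $1-(m-1)\mu>0$. Hence
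$$4\varepsilon^2\ge\|V(x-x')\|^2\ge b^2m\bigl(1-(m-1)\mu\bigr)\ge b^2\min\{1,2K\Delta\}.$$
The last step uses concavity in $m$. This contradicts (3).

Now suppose (3) fails. If $2\varepsilon\ge b$, take $V=bI$ and $y=v_1/2$. Both $\emptyset$ and $\{1\}$ belong to $\mathcal S$.

Otherwise $4\varepsilon^2\ge2Kb^2\max\{\Delta,0\}$. Put $\mu'=\min\{\mu,1/(2K-1)\}$. The $2K\times2K$ matrix $b^2((1+\mu')I-\mu'\mathbf 1\mathbf 1^\top)$ is positive semidefinite, so it is the Gram matrix of vectors $w_1,\dots,w_{2K}$. They satisfy
$$\Bigl\|\sum_iw_i\Bigr\|^2=2Kb^2\max\{\Delta,0\}\le4\varepsilon^2.$$
Set $v_i=w_i$ for $i\le K$ and $v_i=-w_i$ for $i>K$. Let $y$ be the midpoint of $\sum_{i\le K}v_i$ and $\sum_{i>K}v_i$. Both halves of the index set then belong to $\mathcal S$. ∎

### B.2 Proof of Proposition 3.2

Scale to $b=1$ and use the last dictionary of B.1, for which $\mu'=\mu$. Let $x^\star=[K]$, $t=3\Delta/2$ and $y=Vx^\star+tv_{K+1}$. Then $x^\star\in\mathcal S$, and
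$$\langle v_i,y\rangle=1-(K-1)\mu+t\mu>0\quad(i\le K),\qquad\langle v_{K+1},y\rangle=K\mu+t.$$
The second quantity exceeds the first by $t(1-\mu)-\Delta$. This is positive because $\mu<1/3$. ∎

### B.3 Proof of Theorem 4.1

Fix $x\in\mathcal S$ and put $e=y-Vx$. Run the predictor while revealing the true $x_i$ after each prediction, and update only on mistakes. If $J$ is the set of mistakes, induction on $i$ shows that the pass for $J$ produces $x$. It suffices to prove $|J|\le M_0$.

At a mistake, the update of $w$ decreases $\|e-w\|^2$ by at least
$$2\eta s\langle f_i,e-w\rangle-\eta^2/b^2. \tag{8}$$

**Plain mode.** By (4), $I_i(x)\le K\mu$ if $x_i=0$, and $I_i(x)\ge-(K-1)\mu$ if $x_i=1$. In either case, (5) shows that a mistake implies $s\langle f_i,e-w\rangle\ge\Delta/2$. Thus (8) is at least $\Delta^2b^2/4$. Initially $\|e-w\|^2\le\varepsilon^2$, which gives the bound.

**Weighted mode.** Put $c=\mu K$ and $\nu=1/(8c^2)$. Extend the support of $x$ to a set of size $K$ using indices above $n$, and let $p^\star$ be uniform on that set. Then $I_i(x)=K\sum_jW_{ij}p_j^\star$.

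At a mistake, define $g_j=sKW_{ij}$, so that $|g_j|\le c$. Equation (5) gives
$$\langle p^\star-p,g\rangle+s\langle f_i,e-w\rangle\ge1/2. \tag{9}$$
The update multiplies $p_j$ by $1+\nu g_j$, where $|\nu g_j|<1/2$. For $|t|\le1/2$ we have $t-t^2\le\ln(1+t)\le t$. The relative entropy $\mathrm{KL}(p^\star\|p)$ therefore decreases by
$$\sum_jp_j^\star\ln(1+\nu g_j)-\ln(1+\nu\langle p,g\rangle)\ \ge\ \nu\langle p^\star-p,g\rangle-\nu^2c^2. \tag{10}$$

Consider the nonnegative potential
$$\Phi=\frac{\mathrm{KL}(p^\star\|p)}\nu+\frac{\|e-w\|^2}{2\eta}.$$
By (8)–(10), each mistake decreases it by at least $1/2-\nu c^2-\eta/(2b^2)=1/4$. Its initial value is at most $8c^2\ln(1+n/K)+2\varepsilon^2/b^2$. This proves $|J|\le M_0$.

**Running time.** Each unnormalized weight is a product of at most $n$ rationals of polynomial length. The vector $w$ is a sum of at most $n$ rational vectors of polynomial length. Each pass thus takes polynomial time. To obtain (6), use weighted mode if $\mu K>1/4$. Otherwise $\Delta\ge1/2$, and plain mode has $M_0\le16\varepsilon^2/b^2$. ∎

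### B.4 Proof of Theorem 4.2

ETH and the sparsification lemma (Impagliazzo et al., 2001) give a constant $s_0>0$ such that 3-SAT with $m$ clauses cannot be decided in time $O(2^{s_0m})$.

**Parameters.** Put $R=n^\varrho$. For rational constants $\phi\in(0,1]$ and $\zeta>0$ chosen below, let
$$k=\lfloor\phi R\rfloor,\qquad\ell=\lfloor(\zeta/3)\log_2n\rfloor.$$
Given a formula with $m$ clauses, choose the least $n$ with $k\ell\ge m$, and repeat clauses until there are $k\ell$ of them. Then $n=m^{O(1)}$ and $k\ell=(1+o(1))m$, so
$$n^R=2^{(3/(\phi\zeta)+o(1))m}. \tag{11}$$
Set $\delta=s_0\phi\zeta/9$, and suppose the algorithm excluded by the theorem exists. One call on an instance of polynomial length costs $2^{(s_0/3+o(1))m}$.

We may construct fewer than $n$ columns and pad the dictionary. Each added column has the same norm and is supported on its own new coordinates, where the target is zero. Removing such columns from a successful attack preserves success, so padding does not affect feasibility.

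**Encoding the formula.** Divide the clauses into $k$ blocks of size $\ell$. Create one vector $p_i$ for each block and each assignment of that block's variables satisfying its clauses. There are $n_0\le k8^\ell\le kn^\zeta$ vectors.

For each variable, list the blocks containing it, and create a *link coordinate* for each consecutive pair. A vector of the earlier block has entry $+1$ or $-1$ according to its value for the variable. A vector of the later block uses the opposite sign convention. All other vectors have entry zero.

A vector now has at most $6\ell$ nonzero entries, and their number depends only on its block. Give each block private coordinates on which all its vectors equal one, so that every vector has exactly $\Lambda=6\ell+1$ nonzero entries. Let $p_*$ be zero on link coordinates and one on private coordinates.

A subset sums to $p_*$ exactly when it contains one vector from each block and these assignments agree. Such a subset has size $k$, and one exists exactly when the formula is satisfiable. We may assume $n_0>k$, since otherwise this can be checked directly.

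**Case 1: $\varrho=\xi$.** Take $\phi=1$ and $\zeta=\kappa-\xi$, so that $n_0\le n^\kappa$. Let $H$ be the least positive integer with $H^2\ge\Lambda n^\omega$. With $\mathbf e_i$ denoting standard basis vectors, set
$$v_i=(H\mathbf e_i;\,p_i),\qquad y=\sum_iv_i-(0;\,p_*),\qquad K=n_0-k,\qquad\varepsilon^2=H^2k.$$
All columns have squared norm $H^2+\Lambda$. The coherence is at most $\Lambda/H^2\le n^{-\omega}$, and $\varepsilon^2/b^2\le k\le n^\xi$.

If $Z$ is the complement of $x$ in $[n_0]$, the budget requires $|Z|\ge k$, and
$$\|y-Vx\|^2=H^2|Z|+\Bigl\|\sum_{i\in Z}p_i-p_*\Bigr\|^2 .$$
Thus $\mathcal S\ne\emptyset$ exactly when the formula is satisfiable. One call decides the formula, a contradiction.

**Case 2: $\varrho=2(\kappa-\omega)$.** Take $\varepsilon=0$, $\zeta=1-\kappa$ and $r=\lceil3/\varrho\rceil$. Choose $\phi$ so that $75\phi r^2/\zeta\le s_0/3$. For large $n$, Bertrand's postulate gives a prime $q$ with
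$$2\phi r\sqrt R\le q\le5\phi r\sqrt R.$$
For large $n$ we also have $q^r\ge n\ge n_0$, using $\varrho\le\kappa$ for the second inequality.

Assign to the indices $i$ distinct polynomials over $\mathbb F_q$ of degree below $r$. Let $t_i\in\{0,1\}^{q^2}$ indicate the graph of the $i$th polynomial. Then $\|t_i\|^2=q$ and $\langle t_i,t_j\rangle\le r-1$ for $i\ne j$. The vectors $w_i=(\Lambda t_i;\,p_i)$ have equal norms and coherence at most $r/q$.

We next split each vector into orthogonal pieces. Let $h$ be the largest power of two with $hk\le n^\kappa$. Let $A$ be the Sylvester Hadamard matrix of order $h$, whose first column is all ones. For $l\in[h]$, define
$$v_{i,l}=(w_i;\ A_{l2}w_i,\dots,A_{lh}w_i).$$
The first part uses coordinates shared by all columns. The remaining parts use coordinates reserved for $i$.

These columns have squared norm $h\|w_i\|^2$. Distinct columns with the same $i$ are orthogonal, and $\langle v_{i,l},v_{j,l'}\rangle=\langle w_i,w_j\rangle$ for $i\ne j$. There are $hn_0\le n$ columns, and their coherence is at most
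$$\frac r{qh}\le\frac{2kr}{qn^\kappa}\le\frac{\sqrt R}{n^\kappa}=n^{-\omega}.$$

Suppose a subset sum vanishes on the coordinates reserved for $i$. The indicator of the selected indices $l$ is then orthogonal to columns $2,\dots,h$ of $A$, so it is constant. Thus none or all of the pieces of $w_i$ are selected. All the pieces together sum to $(hw_i;\,0)$.

Use budget $K=hk$. For each $t\in\{0,\dots,k\}^{q^2}$, query the target equal to $h(\Lambda t;\,p_*)$ on shared coordinates and zero elsewhere. A feasible query yields a subset of the $p_i$ summing to $p_*$. Conversely, any such subset $Z$ makes the query $t=\sum_{i\in Z}t_i$ feasible.

By (11), the number of queries is
$$(k+1)^{q^2}\le n^{25\phi^2r^2R}\le2^{(s_0/3+o(1))m}.$$
The formula is therefore decided in time $2^{(2s_0/3+o(1))m}$, a contradiction. ∎

### B.5 Proof of Lemma 5.1

Here and in B.6, $K\ge K_0(\alpha,C)$. All inequalities requiring large $K$ are ensured by the choice of this constant. We have $K^{-\alpha/2}\le\sigma\le2K^{-\alpha/2}$.

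**Step 1 (every induced subgraph is sparse).** Assume $P_0\ne\emptyset$, so that $y'\ne0$. For $i\in P_0$, let $\bar u_i$ be the projection of $u_i$ onto the orthogonal complement of $y'$. Then
$$\Gamma_{ij}:=\langle\bar u_i,\bar u_j\rangle=\langle u_i,u_j\rangle-\frac{\rho_i\rho_j}{\|y'\|^2}.$$
The test in the algorithm and the definition of $P_0$ give
$$\frac{\rho_i\rho_j}{\|y'\|^2}\ge\frac{(1-4\sigma)^2}{2K(1+60\sigma^2)}\ge\frac{1-9\sigma}{2K}.$$
Hence $\Gamma_{ii}\le1$, and $\Gamma_{ij}\le5\sigma/K$ for $i\ne j$. On an edge,
$$\Gamma_{ij}\le-\frac1{4K}-\frac{1-9\sigma}{2K}\le-\frac5{7K}.$$

Let $P\subseteq P_0$ have size $m\ge1$ and average degree $D$. For every positive odd integer $r$,
$$0\le\Bigl\|\sum_{i\in P}\bar u_i^{\otimes r}\Bigr\|^2=\sum_{i,j\in P}\Gamma_{ij}^r\le m+m^2\Bigl(\frac{5\sigma}K\Bigr)^r-mD\Bigl(\frac5{7K}\Bigr)^r.$$
Put $\gamma=\alpha/3$, so that $7\sigma\le K^{-\gamma}$. Rearranging gives
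$$D\le(7K/5)^r+mK^{-\gamma r}. \tag{12}$$
This applies to every remaining graph during peeling. The right side of (12) therefore bounds the size of every child of a node of size $m$.

**Step 2 (large nodes).** Suppose $m\ge K^4$. Put $t=\ln m/(4\ln K)\ge1$, and let $r$ be the largest odd integer at most $t$. Then $r\ge t/3$. Since $7K/5\le K^2$, every child has size at most
$$m^{1/2}+m^{1-\gamma/12}\le m^{1-\gamma/13}. \tag{13}$$

**Step 3 (small nodes).** Suppose $m<K^4$, and use $r=1$ in (12). After $j_0=\lceil4/\gamma\rceil$ generations, the size is at most
$$\frac{7K/5}{1-K^{-\gamma}}+1\le\frac{3K}2.$$
The subtree thus has depth at most $j_0$ and at most $K^{4j_0}$ leaves.

**Step 4 (counting).** We claim that a node of size $m$ has at most $K^{4j_0}\max\{1,m\}^{13/\gamma}$ leaves below it. Step 3 covers small nodes. For large nodes, the claim follows by induction from (13), because there are at most $m$ children and
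$$m\cdot\bigl(m^{1-\gamma/13}\bigr)^{13/\gamma}=m^{13/\gamma}.$$
Since $K\le n$, the tree has $n^{O(1/\alpha)}$ leaves.

Finally, $\lceil(13/\gamma)\ln K\rceil$ applications of (13) reduce any size at most $n$ to at most $n^{1/K}$. The depth is therefore at most $\lceil(13/\gamma)\ln K\rceil+j_0$. ∎

### B.6 Proof of Theorem 5.2

**Running time.** Exhaustive search is polynomial for $K<K_0$. Otherwise, Lemma 5.1 bounds each of the at most $n$ trees. A leaf $P$ larger than $3K/2$ has $|P|\le n^{1/K}$, so it contributes at most $1+|P|^K\le n+1$ seeds. Each seed is processed in time $n^{O(C^2)}\cdot\mathrm{poly}$. Comparisons involving normalized vectors can be made exactly by checking signs and squaring.

Every output is checked for membership in $\mathcal S$. It remains to show that each $x\in\mathcal S$ is found. Fix such an $x$, with support $S$ and residual $e$. Since $\alpha\le1/10$,
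$$\mu\le1/K\le\tau^{10}.$$

**Step 1 (few coordinates are affected by the residual).** Let $N=\{i:|\langle f_i,e\rangle|>\tau\}$. For $i\in N$,
$$\tau b\le\tau b_i<|\langle u_i,e\rangle|\le Cb.$$
Sum the $u_i$ over $N$ with the signs of $\langle u_i,e\rangle$. Cauchy–Schwarz gives
$$|N|\tau b\le Cb\sqrt{|N|+\mu|N|^2}.$$
Since $C^2\mu\le\tau^2/2$, we obtain $|N|\le2C^2/\tau^2$. Also $b_i<Cb/\tau$ on $N$. Thus
$$|N|\le\tau^{-3}\le\tau K/2,\qquad\varepsilon+\sum_{j\in N}b_j\le3C^3b\tau^{-3}\le b\tau^{-4}. \tag{14}$$

**Step 2 (accuracy of the rounding pass).** Let $i_0$ be the first index with $|I_{i_0}(x)|\ge1/2-2\tau$, or $n+1$ if there is none. We claim that
$$\tilde x_i=x_i\quad\text{for all }i<i_0\text{ with }i\notin N. \tag{15}$$
Take such an $i$ and assume the claim for earlier indices. All earlier errors lie in $N$, so (14) gives
$$|z_i(\tilde x)-z_i(x)|\le\frac\mu{b_i}\sum_{j\in N}b_j\le\tau.$$
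By (5), $|z_i(\tilde x)-x_i|<(1/2-2\tau)+\tau+\tau=1/2$. This proves (15).

**Step 3 (one good seed suffices).** Call $Q$ *good* if $|S\triangle Q|\le(1-9\tau)K$. In the instance recentered at a good seed, every interference term satisfies
$$|I_i(S\triangle Q)|\le\mu(1-9\tau)K\le1/2-4\tau.$$
Recentering changes neither $e$ nor $N$. Step 2, applied to this instance, shows that $Z=S\triangle Q\triangle Q'$ is contained in $N$.

After recentering at $Q\triangle Q'$, the set $Z$ has residual $e$ and size at most $\tau^{-3}$. For this budget, $1-(2\tau^{-3}-1)\mu\ge1/2$. By Theorem 4.1, plain MBS-A with $M=16C^2$ returns $Z$. Hence SP-A outputs $S$.

If $i_0=n+1$, the same conclusion follows from (15) with the empty seed. We now assume $i_0\le n$ and show that the iteration for $i_0$ supplies a good seed.

**Step 4 (structure of the remaining support).** Scale so that $b_{i_0}=1$. Let $T=\{j\in S:j\ge i_0\}$ and $v_T=\sum_{j\in T}v_j$. By (4) and the choice of $i_0$,
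$$\sum_{j\in T}b_j\ge\frac{1/2-2\tau}\mu\ge(1-5\tau)K.$$
Since $|T|\le K$ and $b_j\le1$ on $T$,
$$|T|\ge(1-5\tau)K,\qquad\sum_{j\in T}(1-b_j)\le5\tau K. \tag{16}$$

Write $y'=v_T+e'$, where $e'=e+\sum_{j<i_0}(x_j-\tilde x_j)v_j$. By (14), (15) and $b\le1$,
$$\|e'\|\le\tau^{-4}\le\tau\sqrt K,\qquad|\langle u_i,e'\rangle|\le\tau+\mu\tau^{-4}\le2\tau\quad(i\ge i_0,\ i\notin N). \tag{17}$$
For every $i\ge i_0$, we also have $|\langle u_i,v_T\rangle-b_ix_i|\le\mu K=(1+\tau)/2$. Therefore
$$|\rho_i-b_ix_i|\le1/2+3\tau\qquad(i\ge i_0,\ i\notin N). \tag{18}$$

In particular, $Q_+\subseteq T\cup N$. If $|Q_+|\ge10\tau K$, then
$$|S\triangle Q_+|\le K-|Q_+|+2|N|\le(1-9\tau)K,$$
so $Q_+$ is good. Assume from now on that $|Q_+|<10\tau K$.

**Step 5 (the tree is built).** Put $T_1=T\setminus(Q_+\cup N)$, so that $|T\setminus T_1|\le11\tau K$. By (17) and the definition of $Q_+$,
$$\langle u_j,v_T\rangle\le1/2+5\tau\qquad(j\in T_1). \tag{19}$$
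For the other $j\in T$, this inner product is at most $1+\mu K\le2$. Consequently,
$$\|v_T\|^2=\sum_{j\in T}b_j\langle u_j,v_T\rangle\le(1/2+27\tau)K\le K.$$
Together with (17), this gives $\|y'\|^2\le(1/2+30\tau)K$. The algorithm therefore builds the peeling tree.

**Step 6 (the support contains an almost complete subgraph).** Let $T_0=\{j\in T_1:b_j\ge1-\sigma\}$. By (16), at most $5\tau K/\sigma=5\sigma K$ elements of $T$ have smaller norm. Thus
$$|T_0|\ge(1-16\tau-5\sigma)K\ge(1-6\sigma)K.$$
For $j\in T_0$, (18) gives $\rho_j\ge1/2-\sigma-3\tau\ge1/2-2\sigma$. Hence $T_0\subseteq P_0$.

For $j\in T_0$, (19) implies
$$\sum_{l\in T\setminus\{j\}}b_l\bigl(\langle u_j,u_l\rangle+\mu\bigr)\le\langle u_j,v_T\rangle-b_j+\mu K\le\sigma+\tfrac{11}2\tau\le2\sigma.$$
Every summand is nonnegative. Each $l\in T_0\setminus\{j\}$ not adjacent to $j$ contributes at least $(1-\sigma)/(4K)\ge1/(5K)$. There are therefore at most $10\sigma K$ such indices.

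**Step 7 (one leaf retains most of the support).** Start at the root. At each internal node $P$, follow the child created by the first vertex of $P\cap T_0$ to be deleted. By Step 6, this loses at most $10\sigma K+1$ elements of $T_0$.

By Lemma 5.1, the total loss is $O(\alpha^{-1}(\sigma K+1)\log K)=o(K)$, uniformly in $n$. The path therefore ends at a leaf $P$ with $|P\cap S|\ge0.9K$.

If $|P|\le3K/2$, then $P$ is a seed and $|S\triangle P|\le K+1.5K-1.8K=0.7K$. Otherwise $P\cap S$ is a seed, and it differs from $S$ in at most $0.1K$ positions. In both cases the seed is good, and Step 3 completes the proof. ∎

### B.7 Proof of Theorem 5.3

The hypotheses give $\varepsilon<b$ and
$$2K\mu(V)<\frac{2K}{2K-1}\le1+K^{-1/10}.$$
Thus (7) holds with $\alpha=1/10$ and $C=1$. By Theorem 5.2, SP-A lists $\mathcal S$ in polynomial time. By Proposition 3.1, $\mathcal S=\{x^\star\}$.

Outside the stated region, Proposition 3.1 supplies one input with two distinct admissible choices of $x^\star$. No algorithm can recover both from that input. ∎
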